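# Interactive Search for One of the Top-k with Real Tuples: A $d\cdot 2^{\Omega(\sqrt{\log d})}$ Worst-Case Lower Bound on Binary Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interactive search system shows a user pairs of database tuples, asks which one is better, and returns one of the top-$k$ tuples under the user's unknown linear utility. For $d$ binary attributes, $\tilde O(d^2)$ questions suffice, and the best tuple always has a certificate of $O(d\log d)$ comparisons. This suggests that $d\cdot\mathrm{polylog}(d)$ questions might always be enough.

We prove that they are not. For every $k$ and every sufficiently large $d$, we construct a dataset with $d$ binary attributes and $k\cdot 2^{\tilde O(d^{1/4})}$ tuples on which every algorithm that displays only real tuples needs $d\cdot2^{\Omega(\sqrt{\log d})}$ questions for some user. The bound holds for randomized algorithms that err with probability $1/3$. For $k=1$, it rules out near-linear query complexity for combinatorial optimization over general set families with a comparison oracle. The hard users have weights of widely different magnitudes. The proof reuses the same attributes for many independent searches while preventing the searches from helping one another.

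**CCS CONCEPTS:** • Information systems → Data analytics; • Theory of computation → Oracles and decision trees.

**KEYWORDS:** top-$k$ query; user interaction; comparison oracle; lower bound

## 1 INTRODUCTION

Consider a customer choosing an insurance plan from a large catalogue. Each plan includes or omits each of $d$ benefits. The customer values a plan by the total weight of its benefits but cannot state the weights. The seller therefore shows two plans at a time and asks which is better. How many questions are needed to find one of the customer's $k$ best plans?

Wang, Wong and Xie [13] formalized this task as *Interactive Search for One of the Top-$k$ (IST)*. They require every displayed tuple to be *real*, that is, taken from the database. For $n$ tuples, they proved a lower bound of $\Omega(\log(n/k))$ and matched it in two dimensions. In higher dimensions they aimed at a cost linear in $d$, under an assumption on the distribution of users.

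A near-linear bound is plausible even in the worst case. The user has only $d$ unknown weights, and the numerical utilities of $d$ suitable tuples determine all the others. On binary data there are at most $2^d$ possible answers, and $O(d\log d)$ comparisons certify the right one [4]. The upper bound of [4], however, is $O(d\log^2d\,\log n)$, which is $\tilde O(d^2)$ for the largest datasets.

One might expect the factor depending on $n$ to be removable. The usual way to force many questions is to hide one good tuple among $m$ tuples that each have a private attribute. This costs about $m$ questions and uses up $m$ attributes. If several such searches share their attributes, a single tuple tests many candidates at once, and most of the difficulty disappears.

We show that attributes can nevertheless be reused many times. Our contributions are as follows.

- We prove a worst-case lower bound of $d\cdot2^{\Omega(\sqrt{\log d})}$ questions for IST on binary data, for every $k$ and for randomized algorithms. To our knowledge, no previous lower bound for binary data exceeds $d\cdot\mathrm{polylog}(d)$.
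- We quantify the role of the dataset size. When $n/k\ge d^s$, with $s$ between a large constant and $d^{1/4}$, the bound is $d\cdot2^{\Omega(\sqrt{\log s})}$.
- We introduce *lock systems*, a search game that embeds in IST. A composition of lock systems doubles the guaranteed difficulty per attribute and can be applied repeatedly.

Section 2 discusses related work, and Section 3 states the problem and the main theorem. Section 4 embeds lock systems in IST, and Section 5 gives the composition. Section 6 concludes. Complete proofs are in Appendix A.

## 2 RELATED WORK

Earlier work falls into two groups: interactive database queries and the theory of comparison queries.

**Interactive database queries.** Nanongkai et al. [11] introduced interactive regret minimization, using artificial tuples. Xie, Wong and Lall [14] restricted the questions to real tuples, and [13] replaced the regret objective by a rank objective. Zhang, Tatti and Gionis [16] observed that finding the favorite among the $d$ unit ve-ctors takes $\Omega(d)$ questions. Their example is the base case of our construction.

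The average-case analysis in [13] builds on that of Jamieson and Nowak [7]. Bodini [3] recently showed that the ranking algorithm of [7] does not have the claimed linear dependence on $d$. That result concerns insertion procedures that recover a full ranking. Ours concerns all algorithms and a single output tuple.

**Comparison queries.** Kane, Lovett, Moran and Zhang [9] introduced the inference dimension for learning halfspaces with comparisons. They showed that bounded precision makes few queries sufficient, while three dimensions are already hard with unbounded precision. Kane, Lovett and Moran [8] applied this method to linear decision trees. Hopkins et al. [6] obtained nearly optimal bounds for point location with arbitrary linear queries, which correspond to artificial tuples.

The closest work is by Cohen-Addad et al. [4]. They optimize an unknown weight function over a set family by comparing feasible sets, which is IST on binary data with $k=1$. They prove the upper bound and the certificate bound quoted above.

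For lower bounds, the face-counting method of Yao and Rivest [15] can be applied to the 0/1 polytopes of Bárány and Pór [2]. It gives $\Omega(d\log d)$ for deterministic algorithms. Table 1 compares these results with ours.

| Source | Setting | Questions |
|---|---|---|
| [13] | real-valued data | $\Omega(\log(n/k))$ |
| [16] | binary data, $k=1$ | $\Omega(d)$ |
| [2, 15] | binary data, $k=1$, deterministic | $\Omega(d\log d)$ |
| [4] | binary data | $O(d\log^2 d\,\log n)$ |
| This paper | binary data, any $k$, $n/k=2^{\tilde O(d^{1/4})}$, randomized | $d\cdot2^{\Omega(\sqrt{\log d})}$ |

**Table 1: Worst-case bounds**

Our proof borrows three ideas. Feedback that ends at the first mistake is familiar from the LeadingOnes problem [5]. Testing equality by the sign of a low-dimensional linear function is standard in communication complexity [12]. The pattern of attribute reuse was suggested by decompositions of dense graphs into induced matchings [1]. We use no theorem from these works.

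## 3 PROBLEM DEFINITION

The input is a dataset $D$ of $n$ points in $(0,1]^d$. We use "tuple" and "point" interchangeably. The dataset is *binary* if its points lie in $\{1/2,1\}^d$, which is $\{0,1\}^d$ under the normalization of [13].

The user has an unknown *utility vector* $u$ with positive entries summing to 1. The *utility* of a point $p$ is $u\cdot p$. A point is *one of the top-$k$* if fewer than $k$ points of $D$ have strictly larger utility.

A *question* displays two points of $D$. The user truthfully reports which has the larger utility, or reports a tie. An algorithm knows $D$, may be adaptive and randomized, and has unlimited computation. Logarithms are in base 2.

**Problem 1 (IST, with bounded error).** *Given $D$ and $k$, return one of the top-$k$ points with probability at least $2/3$ for every $u$. The cost is the expected number of questions for the worst $u$.*

**Theorem 3.1.** *There is an absolute constant $s_0$ with the following property. Let $d,s,k,n$ be positive integers with $s_0\le s\le d^{1/4}$ and $n\ge kd^s$. Then there is a binary dataset of $n$ points in $d$ dimensions on which every algorithm for Problem 1 has cost at least*
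$$d\cdot 2^{\sqrt{\log s}/7}.$$
*The dataset may contain repeated points. If $n\le2^{d/4}$, its points can be taken distinct.*

*Proof Sketch.* Apply the composition of Lemma 5.2 to a single search $J$ times. The size grows by a factor $2^{O(J^2)}$, and the guaranteed difficulty per unit of size grows by $2^J$. Take $J=\Theta(\sqrt{\log s})$ and convert the result to a dataset by Lemma 4.4. □

Taking $s=\lfloor d^{1/4}\rfloor$ and $n=kd^s$ gives the following.

**Corollary 3.2.** *For every $k$ and every sufficiently large $d$, IST has cost at least $d\cdot2^{\sqrt{\log d}/15}$ on some binary dataset with $k\cdot2^{\tilde O(d^{1/4})}$ points.*

For $k=1$, the points are indicator vectors of sets.

**Corollary 3.3.** *For every sufficiently large $d$, there is a family of subsets of a $d$-element set with the following property. Finding a maximum-weight member with probability $2/3$, for arbitrary positive weights, requires $d\cdot2^{\sqrt{\log d}/15}$ expected comparisons between members in the worst case.*

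The proof bounds the number of *different tuples displayed*. This bound remains valid even if the user sorts all displayed tuples at no cost.

## 4 LOCK SYSTEMS

In this section, we define a search game and show that IST is at least as hard as this game.

### 4.1 Preliminaries

Write $[m]=\{1,\dots,m\}$. A *lock system* has locks $1,\dots,T$, in this order, partitioned into *blocks*. Each block $b$ has a positive integer *size* $m_b$. The *size* of the system is $M=\sum_b m_b$. Each lock $\tau$ in block $b$ has a *secret* $a_\tau\in[m_b]$.

A *keyring* $x$ is a partial function on the locks. It assigns to each lock $\tau$ in its domain a *key* $x(\tau)\in[m_b]$, where $b$ is the block of $\tau$. It is *correct* if $x(\tau)=a_\tau$ throughout its domain. The system specifies a family of *allowed* keyrings. We require this family to contain a correct keyring for every choice of secrets.

A *probe* of an allowed keyring $x$ visits the locks in order and does the following at each lock $\tau$.

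1. It *tries* every key $x(\tau')$ such that $\tau'\ge\tau$ and $\tau'$ is in the block of $\tau$. It reports which of these keys *match*, that is, equal $a_\tau$.
2. If $x$ has a key for $\tau$ and that key does not match, the probe *stops* at $\tau$. Otherwise it *passes* $\tau$.

The probe *succeeds* if it passes all locks, and *fails* otherwise. Thus it succeeds exactly when $x$ is correct.

A block will become a group of attributes, and a keyring will become a tuple. Rule 1 expresses the price of sharing attributes: a key meant for a later lock leaks information about earlier locks in its block.

*Example 4.1.* Let locks 1 and 2 share a block, with $a_1=2$ and $a_2=4$. Suppose that $x$ has only the key $x(2)=2$. Its probe reports a match at lock 1, passes that lock, and stops at lock 2. The secret of lock 1 is revealed although $x$ has no key for it.

A *strategy* is an adaptive randomized procedure that makes a bounded number of probes and may quit at any time.

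*Definition 4.2.* Choose the secrets independently and uniformly. A lock system is *$c$-hard* if every strategy satisfies
$$\mathbb E[\text{number of failed probes}]\ \ge\ c\cdot\Pr[\text{some probe succeeds}].$$

The definition covers strategies that give up early. This matters when a strategy divides its effort among many copies of a system.

**Lemma 4.3.** *For every positive integer $\lambda$, the system with one lock, one block of size $4\lambda$, and all one-key keyrings allowed is $\lambda$-hard.*

### 4.2 From Locks to Tuples

We encode the keys of a block by indicator attributes, each tagged with the name of its lock. The user ranks tuples lexicographically, one lock at a time.

Two tuples that stop at the same lock must still be ranked without revealing later secrets. We add attributes that break such ties in a known order and have no effect on tuples that pass the lock. Their number depends only polylogarithmically on the block sizes.

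**Lemma 4.4.** *Consider a $c$-hard lock system with $T$ locks and size $M$, in which every block has size at least $T^2$. Put*
$$q=\lfloor\log T\rfloor+1,\qquad h=\lfloor\log M\rfloor+1,\qquad d_0=2(q+1)M+2T^2(h+1)^2.$$
*For all $d\ge d_0$, $k\ge1$ and $n\ge k(M+1)^T$, there is a binary dataset of $n$ points in $d$ dimensions with the following property. Every algorithm for Problem 1 displays at least $(c-4)/24$ different tuples in expectation for some user. If $d\ge d_0+\lceil\log n\rceil$, the points can be taken distinct.*

*Proof Sketch.* Suppose that the secrets within each block are distinct. Then the best tuple is a correct keyring, and the probes of two keyrings determine their comparison. An algorithm for IST therefore yields a strategy. □

## 5 REUSING ATTRIBUTES

In this section, we construct systems whose hardness is much larger than their size.

### 5.1 Preliminaries

Fix $r=64$ and $\nu=2^{r}$. For an integer $g\ge2$, call the elements of $[g]^r$ *cells*. For $e\in[r]$, an *$e$-line* is a set of $g$ cells that agree in all coordinates except the $e$-th. There are $t=g^{r-1}$ such lines.

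Each $e$-line meets the *slice* $\{z:z_e=i\}$ in exactly one cell. In contrast, an $e'$-line with $e'\ne e$ lies entirely within one of these slices.

We will give every cell its own blocks and use them once in each of $r$ *phases*. Two mechanisms keep the phases from helping one another.

- A keyring that uses a cell in a later phase must open an extra lock, called a *gate*, before it reaches an earlier use of that cell. One gate per earlier phase protects a whole line.
- All gates of a phase share one block, so they add little to the size. To keep this sharing from making the gates easy, each gate key commits the keyring to the searches along a line.

Thus the gates protect the cells, and the cells protect the gates.

### 5.2 Construction

Let $\mathcal S$ be a $c$-hard system, where $c$ is a positive integer. We define a system $\mathcal S'$.

**5.2.1 Order of Locks.** The phases $e=1,\dots,r$ occur in order. Phase $e$ consists of *steps* $(e,1),\dots,(e,g)$, followed by a final gate $(e,g+1)$.

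Step $(e,i)$ begins with gate $(e,i)$. It continues with a copy $\mathcal S_{e,z}$ of the locks of $\mathcal S$ for every cell $z$ with $z_e=i$. These copies follow one another in any fixed order. Every gate and every copied lock has its own secret.

**5.2.2 Blocks.** For each cell $z$ and each block $b$ of $\mathcal S$, the copies of the locks of $b$ in $\mathcal S_{1,z},\dots,\mathcal S_{r,z}$ together form one block of size $m_b$.

The gates of phase $e$ form one further block, of size
$$m=\nu tc.$$
Assign an $e$-line to each value in $[m]$ so that every $e$-line receives exactly $\nu c$ values.

**5.2.3 Allowed Keyrings.** A keyring is allowed if it can be built as follows. For $e=r,r-1,\dots,1$, let
$$K_e=\{g+1\}\cup\{z_e: z\text{ lies on a line selected in some phase }e'>e\}.$$
Choose a key for each gate $(e,i)$ with $i\in K_e$. The $e$-lines assigned to these keys are the lines *selected* in phase $e$.

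Next, for every cell $z$ on a selected line, let $e$ be the last phase with a selected line through $z$. Choose an allowed keyring of $\mathcal S$ and place it on $\mathcal S_{e,z}$. We say that the resulting keyring *occupies* $\mathcal S_{e,z}$. It has no other keys.

Each later line contributes at most one element to $K_e$. Hence $|K_e|\le1+\sum_{e'>e}|K_{e'}|$, which gives
$$|K_e|\le2^{r-e}\le\nu.\tag{1}$$
Choosing correct keys and correct keyrings of $\mathcal S$ throughout produces a correct allowed keyring. So $\mathcal S'$ is a lock system.

*Example 5.1.* For illustration, take $r=2$ and call the 1-lines rows and the 2-lines columns. The steps of phase 1 are the columns. A keyring that selects column $i$ in phase 2 could leak information about every search in that column during phase 1. It must therefore pass gate $(1,i)$. Its key for this gate selects a row, and it reaches the gate only after solving the searches in the first $i-1$ cells of that row.

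### 5.3 Summary

**Lemma 5.2.** *Suppose that $\mathcal S$ has $T$ locks and size $M$, and is $c$-hard. Then $\mathcal S'$ has $T'$ locks and size $M'$, and is $c'$-hard, where*
$$T'=r(g^rT+g+1),\qquad M'=g^rM+r\nu g^{r-1}c,\qquad c'=4g^rc.$$

*Proof Sketch.* Fix a step, and follow a strategy until it finds the secret of the step's gate or of the phase's final gate. Until then, it has two ways to try values at these gates. It can spend a probe that fails inside the step, or it can solve the step's search on the line assigned to the value. Either way, the step accounts for at least $tc/16$ failed probes per unit of success probability. Summing over the $rg$ steps gives $c'$. □

In particular,
$$\frac{M'}{c'}=\frac14\cdot\frac Mc+\frac{2^{68}}{g}.\tag{2}$$
For a large enough $g$, the composition halves the ratio of size to hardness.

## 6 CONCLUSION

With real tuples, interactive search for one of the top-$k$ cannot be done in $d\cdot\mathrm{polylog}(d)$ questions in the worst case. This holds on binary data, with randomization and a constant probability of error.

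The result is asymptotic, and its constants are far too large to matter at the dimensions used in current systems. The hard users are lexicographic, so the theorem makes no claim about small integer weights or about returning a tuple of nearly maximum utility. We also do not determine the exact complexity. A gap remains between $d\cdot2^{\Omega(\sqrt{\log d})}$ and the $\tilde O(d^2)$ bound of [4], and we leave open whether $d^{1+\Omega(1)}$ questions are necessary.

## Appendix A PROOFS

We use the following elementary fact twice.

**Lemma A.1.** *Let $a$ be uniform in $[m]$. Consider a finite procedure whose other randomness is independent of $a$. It adaptively tries sets of values, learns about $a$ only whether a tried value matches, and ends no later than the first match. Let $U$ be the set of all values tried, including those in the last set. Then*
$$\Pr[\text{match}]\le 2\,\mathbb E|U|/m.$$

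*Proof.* Fix the other randomness. Let $v_1,\dots,v_\ell$ be the distinct values tried when no match is ever reported, listed in order of first appearance. The probability of a match is $\ell/m$. The value $v_j$ is tried whenever $a\notin\{v_1,\dots,v_{j-1}\}$. Therefore
$$\mathbb E|U|\ge\sum_{j=1}^{\ell}\Big(1-\frac{j-1}{m}\Big)\ge\frac{\ell}{2}.$$
Now average over the other randomness. □

**Proof of Lemma 4.3.** End the strategy at its first success. Let $p$ be the success probability and $X$ the number of failed probes. Lemma A.1 gives $p\le2(\mathbb EX+p)/(4\lambda)$. Hence $\mathbb EX\ge(2\lambda-1)p\ge\lambda p$. □

**Proof of Lemma 4.4.** Call a keyring *proper* if its keys within each block are distinct. Define a proper secret vector $a=(a_\tau)$ in the same way. By a union bound, a uniformly random $a$ is proper with probability at least $1-\binom T2/T^2\ge1/2$. When $a$ is proper, every correct keyring is proper.

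*The attributes.* Write lock names with $q$ bits and keys with $h$ bits. Let $\mathrm{Ham}$ denote the Hamming distance between binary representations. Let $o_\tau(x)$ be 1 if $x$ has a key for $\tau$, and 0 otherwise.

For a proper allowed keyring $x$, let $w(x)$ be the string that lists, for each $\tau$, the bit $o_\tau(x)$ and the bits of $x(\tau)$. An absent key is written as 0. This string has length $T(h+1)$ and determines $x$. Let $\mathrm{id}(x)$ be its value as a binary integer.

Represent $x$ by a 0/1 vector $P(x)$ with two kinds of coordinates.

1. For each block $b$ and value $v\in[m_b]$, one bit says whether $x$ has a key equal to $v$ in block $b$. A further $q$ bits name the lock of that key, and are zero if there is none.
2. For each ordered pair of positions in $w(x)$, including equal positions, one bit is the product of the two entries.

The vector $P(x)$ has $d_0/2$ coordinates and determines $x$.

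*The preference.* Fix a proper $a$. For each lock $\tau$, define
$$
\begin{aligned}
F_\tau(x)&=-o_\tau(x)+\sum_{\substack{\tau'\text{ in the block of }\tau\\ x(\tau')=a_\tau}}\big(1-3\,\mathrm{Ham}(\tau,\tau')\big),\\
G_\tau(x)&=o_\tau(x)\,\big(x(\tau)-a_\tau\big),\\
H_\tau(x)&=o_\tau(x)\,\mathrm{Ham}\big(x(\tau),a_\tau\big)\,\mathrm{id}(x).
\end{aligned}
$$
The sum has at most one term because $x$ is proper.

Hamming distance to a fixed string is an affine function of the bits. So $F_\tau$ is linear in the bit $o_\tau(x)$ and the coordinates of the first kind for the value $a_\tau$. The functions $G_\tau$, $\mathrm{id}$ and $o_\tau\cdot\mathrm{Ham}(x(\tau),a_\tau)$ are linear in $w(x)$. Hence $G_\tau$, $H_\tau$ and $\mathrm{id}$ are linear in the coordinates of the second kind.

Rank the keyrings lexicographically, with larger values better, by
$$(F_1,G_1,H_1,\ \dots,\ F_T,G_T,H_T,\ \mathrm{id}).$$
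These entries are bounded integers. Weighting the $j$-th entry by $\Lambda^{-j}$, for a large enough $\Lambda$, realizes this strict order by one linear function $\alpha\cdot P(x)$.

Say that $x$ is *wrong at* $\tau$ if it has a key for $\tau$ different from $a_\tau$. The definitions give two facts.

- **(a)** If $x$ is wrong at $\tau$, then $F_\tau(x)\in\{-1\}\cup\{-3,-6,\dots\}$.
- **(b)** Otherwise, $F_\tau(x)\in\{0\}\cup\{-2,-5,\dots\}$ and $G_\tau(x)=H_\tau(x)=0$.

The two sets of values of $F_\tau$ are disjoint.

**Claim 1.** *The best keyring is correct.*

*Proof.* A correct allowed keyring exists. Since $a$ is proper, this keyring is proper and has $F_\tau=G_\tau=H_\tau=0$ for all $\tau$. Let $x$ be incorrect, and let $\tau$ be the first lock at which it is wrong. By (b), all entries of $x$ before $F_\tau$ are at most zero. By (a), $F_\tau(x)<0$. So $x$ ranks below the correct keyring. □

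**Claim 2.** *The comparison of $x$ and $y$ is determined by $x$, $y$ and the reports of their probes, through a rule that does not depend on the proper vector $a$.*

*Proof.* Suppose that the probe of $x$ visits $\tau$. All keys of $x$ for earlier locks are then correct. Those in the block of $\tau$ differ from $a_\tau$, since $a$ is proper. All its other keys in that block are tried. So the report determines $F_\tau(x)$.

Let $\tau$ be the first lock at which either probe stops, or $\infty$ if both succeed. All $G$ and $H$ entries of both keyrings vanish before $\tau$. If their $F$ entries differ at some lock up to and including $\tau$, the first difference decides the comparison. If there is no difference and $\tau=\infty$, then $\mathrm{id}$ decides.

In the remaining case, $F_\tau(x)=F_\tau(y)$ and one keyring is wrong at $\tau$. By (a) and (b), both are wrong there. Thus $G_\tau(x)-G_\tau(y)=x(\tau)-y(\tau)$, which is known. If this difference is zero, then $H_\tau(x)-H_\tau(y)$ is a positive multiple of $\mathrm{id}(x)-\mathrm{id}(y)$, so its sign is known. □

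*The dataset.* There are at most $(M+1)^T$ proper allowed keyrings. Take at least $k$ copies of each vector $P(x)$, with $n$ copies in total.

To make the weights positive, append the complement of every coordinate. Choose $A>\max_j|\alpha_j|$, and give coordinate $j$ weight $A+\alpha_j$ and its complement weight $A$. This adds the same constant to every utility.

If $d\ge d_0+\lceil\log n\rceil$, also append distinct binary serial numbers, with weights proportional to powers of two. Make these weights small enough that they only order copies of the same keyring, in a known order.

Finally, add constant attributes to reach dimension $d$, map each coordinate $\xi$ to $(1+\xi)/2$, and normalize the weights. The dataset is binary and does not depend on $a$. By Claim 1, every top-$k$ point represents a correct keyring.

*The reduction.* We average over the secrets, as in Yao's method [10]. Suppose that an algorithm displays at most $C$ different tuples in expectation for each proper $a$.

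Simulate it by probing the keyring of each newly displayed tuple and answering its questions by Claim 2. Quit if it attempts to display more than $6C$ different tuples, or if the reports are inconsistent with every proper $a$. If it returns a tuple, probe that tuple's keyring.

This strategy makes at most $6C+1$ probes for every $a$. For proper $a$, Markov's inequality shows that it succeeds with probability at least $2/3-1/6=1/2$. For uniformly random $a$, it therefore succeeds with probability at least $1/4$. Hardness gives $6C+1\ge c/4$, so $C\ge(c-4)/24$. □

**Proof of Lemma 5.2.** The formulas for $T'$ and $M'$ follow from Sections 5.2.1 and 5.2.2. It remains to prove hardness.

Fix a strategy for $\mathcal S'$ with success probability $p$, and fix a step $(e,i)$. Let $X$ be the number of probes that stop within this step. We show that
$$\mathbb EX\ge tc\,p/16.\tag{3}$$

Call the first match at gate $(e,i)$ or gate $(e,g+1)$ the *alarm*. It is a moment within a probe, and it may never occur. Let $p_0$ be the probability that it occurs. Every allowed keyring has a key for gate $(e,g+1)$, so $p_0\ge p$.

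A cell $z$ with $z_e=i$ is *solved* if, before the alarm, a probe whose keyring occupies $\mathcal S_{e,z}$ passes all locks of that copy. Let $N$ be the number of solved cells.

**Claim 3.** $c\,\mathbb EN\le\mathbb EX$.

*Proof.* Fix $z$ with $z_e=i$. Consider a probe that reaches $\mathcal S_{e,z}$ before the alarm. Its keyring occupies at most one of the copies at $z$. There are three cases.

- It occupies $\mathcal S_{e',z}$ with $e'>e$. Then $z$ lies on a line selected in a later phase, so $i\in K_e$. The probe has passed gate $(e,i)$ with a matching key, and the alarm has already occurred. This case is impossible.
- It occupies an earlier copy at $z$, or none. Then no key is tried in $\mathcal S_{e,z}$, and the probe passes this copy.
- It occupies $\mathcal S_{e,z}$. Then its visit to this copy is exactly a probe of an allowed keyring of $\mathcal S$.

We obtain a strategy for $\mathcal S$ as follows. Identify $\mathcal S$ with $\mathcal S_{e,z}$, draw all other secrets of $\mathcal S'$ privately, and simulate the given strategy until the alarm. Make an actual probe whenever the third case arises. The simulation is exact, because the secrets of $\mathcal S_{e,z}$ are examined only during visits to that copy.

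The new strategy succeeds exactly when $z$ is solved. Each of its failed probes corresponds to an original probe that stops inside $\mathcal S_{e,z}$. Since $\mathcal S$ is $c$-hard, the expected number of such probes is at least $c\Pr[z\text{ is solved}]$. Summing over $z$ proves the claim. □

Let $U$ be the set of values tried at gate $(e,i)$ or gate $(e,g+1)$ up to and including the alarm. If there is no alarm, count the whole run.

**Claim 4.** $|U|\le\nu\cdot\mathbf 1[\text{the alarm occurs}]+\nu X+\nu cN$.

*Proof.* A probe that contributes to $U$ has reached step $(e,i)$. The values it contributes are among its gate keys of phase $e$, so there are at most $\nu$ of them by (1). The first two terms therefore cover the probe that raises the alarm and all probes that stop within the step.

Any other contributing probe passes the whole step before the alarm. Its keyring has $i\notin K_e$, since otherwise passing gate $(e,i)$ would raise the alarm. Hence no line that it selects in a later phase meets the slice $\{z:z_e=i\}$.

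Let $v$ be one of its gate keys of phase $e$. Let $z$ be the cell where the $e$-line assigned to $v$ meets the slice. Phase $e$ is the last phase with a selected line through $z$, so the keyring occupies $\mathcal S_{e,z}$. The probe passes this copy, and thus $z$ is solved.

Each solved cell lies on one $e$-line, and that line is assigned to exactly $\nu c$ values. These probes therefore contribute at most $\nu cN$ values in total. □

Apply Lemma A.1 to each of the two gates, ending the run at the alarm and treating all other secrets as independent randomness. Add the two bounds, and then use Claim 4, the identity $m=\nu tc$, and Claim 3:
$$
p_0\le\frac4m\,\mathbb E|U|
\le\frac4{tc}\big(p_0+\mathbb EX+c\,\mathbb EN\big)
\le\frac4{tc}\big(p_0+2\,\mathbb EX\big).
$$
Since $tc\ge8$, this gives $\mathbb EX\ge tc\,p_0/16$, which proves (3).

A failed probe stops within at most one step. Summing (3) over all $rg$ steps, the expected number of failed probes is at least
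$$rg\cdot tc\,p/16=4g^rc\,p.\qquad\square$$

**Proof of Theorem 3.1.** Throughout, $s_0$ is a sufficiently large absolute constant. Put $J=\lfloor\sqrt{\log s}/6\rfloor$.

*Iterating the composition.* Start with the system of Lemma 4.3, for an integer $\lambda$ chosen below. It has $T_0=1$, $M_0=4\lambda$ and $c_0=\lambda$. For $j=0,\dots,J-1$, apply Lemma 5.2 with $g_j=2^{j+68}$ to obtain $T_{j+1}$, $M_{j+1}$ and $c_{j+1}$.

If $M_j/c_j\le2^{2-j}$, then (2) gives $M_{j+1}/c_{j+1}\le2^{-j}+2^{-j}$. Write $T,M,c$ for the final parameters. By induction,
$$c\ge2^{J-2}M.\tag{4}$$

Each application multiplies both the number of locks and the hardness by at most $2^7g_j^{64}$. The product of these factors is
$$2^{32J^2+4327J}\le2^{33J^2}\le s^{11/12}\le s/4.$$
Thus $T\le s/4$ and $c\le\lambda s/4$.

The recurrences show that $M=\mu\lambda$ for a number $\mu$ independent of $\lambda$. By (4), $\mu\le s$. Every block has size at least $\lambda$.

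*Choosing the block size.* Set
$$\lambda=\left\lfloor\frac{d}{4\mu\log s}\right\rfloor.$$
Since $\mu\le s\le d^{1/4}$, the quantity inside the floor is at least $d^{3/4}/\log d$. Hence $\lambda\ge\sqrt d\ge T^2$, and
$$\frac d{8\log s}\le M\le\frac d{4\log s}.\tag{5}$$

*Building the dataset.* In the notation of Lemma 4.4, we have $q+1\le\log s$ and $h\le\log d$. Therefore
$$d_0\le\frac d2+2\sqrt d\,(\log d+1)^2\le\frac{5d}8.$$
Also $k(M+1)^T\le kd^s\le n$, so Lemma 4.4 applies. If $n\le2^{d/4}$, then $d_0+\lceil\log n\rceil\le d$, and the points can be taken distinct.

A question displays at most two new tuples, so every algorithm has cost at least $(c-4)/48$. By (4) and (5),
$$c\ge\frac{d\cdot2^{\sqrt{\log s}/6}}{64\log s}.$$
For $s\ge s_0$, it follows that $(c-4)/48\ge d\cdot2^{\sqrt{\log s}/7}$. □
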